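\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Deff}{D_{\mathrm{eff}}}
\newcommand{\ttilt}{t_{\mathrm{tilt}}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Abstention Collapse Has Two Speeds and Need Not End:\\
An Exact Collapse Law for Error-Penalized Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy gradient on an error-penalized score can drive a model toward refusing every prompt. \citet{che2026} bound the mean training loss $L$ during this collapse between $c_1/(t\log^2t)$ and $c_2/t$, for a four-parameter gate, on a finite window, under five hypotheses on the trajectory. We remove the logarithms and determine the leading constant. Our law allows any smooth network behind the sigmoid readout and windows of any length, and its two hypotheses follow from theirs once the transient has passed. For their gate on a finite pool with monotone accuracy and a generic penalty, we prove both hypotheses: every unanchored run whose answer rate tends to zero satisfies $tL(t)\to1$ or $tL(t)\to\frac12$. Both values occur. The second belongs to a saturated phase in which collapse can be permanent. For normalized signals, any initialization, and a sufficiently small gain from answering, we prove that $L(t)=(1+O(1/\log t))\,D_0/[2t(D_0-\beta\log t)]$ up to time $e^{\kappa/\beta}$. Here $D_0$ is the loss of always answering, $\beta$ is the KL coefficient, and $\kappa>0$. The time at which the reward turns positive can therefore diverge exponentially as $\beta\downarrow0$.
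\end{abstract}

\section{Introduction}

A model that earns $+1$ for a right answer, $-\lambda$ for a wrong one and $0$ for silence should answer when its chance of being right exceeds $\lambda/(1+\lambda)$ \citep{chow1970}. Such scores have been proposed as a remedy for hallucination \citep{kalai2025}. \citet{che2026} showed that training on them can silence the profitable prompts along with the rest, and that a KL anchor does little to prevent it. Their main theorem gives the rate. With $L$ denoting minus the mean reward,
\begin{equation}\label{eq:old}
\frac{c_1}{t\log^2t}\le L(t)\le\frac{c_2}{t}
\end{equation}
on a finite window, provided five inequalities hold along the run.

This leaves the true rate open, and it does not say which runs satisfy the hypotheses. The constants also degrade with the smallest value of an effective drift over the window, and that drift can itself decay like a power of $t$. Finally, the end of the plateau is found to be stable in the anchor strength by measurement only. We address each of these points.

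\paragraph{The law in one identity.}
Let $\cL$ be the amount by which the anchored objective falls short of its value at total abstention. Training is gradient flow on $\cL$, so
\begin{equation}\label{eq:identity}
\frac{d}{dt}\,\frac1{\cL}=\|\nabla\log\cL\|^2 .
\end{equation}
During collapse the output bias contributes $1$ to the right side. The feature parameters can contribute as much as the square of the readout gain, which is the origin of the $\log^2t$ in \eqref{eq:old}. We show that their contribution has a bounded integral in the natural time scale of the flow. Up to an error that is also integrable, the gain contributes $0$ at first and, after at most one switch, $1$. The switch occurs when the readout saturates and the gain starts to act as a second bias. Thus $1/\cL$ grows with slope $1$ or $2$.

\paragraph{Contributions.}
\begin{enumerate}\itemsep1pt
\item \textbf{Law.} Collapse obeys a two-sided $1/t$ law with leading constant $1$ or $\frac12$, for any smooth network behind the readout, including one shared with the answer content (Theorem~\ref{thm:law}). The gap in \eqref{eq:old} closes as a special case (Corollary~\ref{cor:old}).
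\item \textbf{Endpoint.} On finite monotone pools the hypotheses of the law hold automatically. The law extends to the zero of the reward, and the earlier endpoint estimate needs no error-dominance condition (Theorem~\ref{thm:end}).
\item \textbf{Absorption.} Under conditions on the data and the initialization alone, the plateau lasts forever without an anchor and for time at least $e^{\kappa/\beta}$ with one. We find the reward curve on it explicitly (Theorem~\ref{thm:trap}).
\end{enumerate}

\section{Setting}\label{sec:setting}

Expectations are over prompts $x$. A prompt answered correctly with probability $\bar q(x)$ has margin $m(x)=(1+\lambda)\bar q(x)-\lambda$. With $\sigma$ the logistic function, the policy answers with probability $\pi=\sigma(v)$, where
\[
v(x)=b+c\,\phi(x),\qquad \phi(x)=\sigma\big(a+f_\xi(x)\big),\qquad \theta=(b,c,a,\xi).
\]
The \emph{four-parameter head} of \citet{che2026} is the case $f_\xi=ws$ for a scalar signal $s$, with a fixed margin. Their $c_0,c_4$ are our $b,c$. In the general case $f_\xi$ is arbitrary and $m$ may also depend on $\xi$. We write $y_\pm=\max(\pm y,0)$.

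\paragraph{Objective and observables.}
Given a base logit $v_0$, put
\[
P=\E[\pi],\qquad L=-\E[\pi m],\qquad \cK=\E\,\KL\big(\Bern(\pi)\,\|\,\Bern(\sigma(v_0))\big).
\]
Training is gradient ascent on $-L-\beta\cK$ in continuous time. Equivalently $\dot\theta=-\nabla\cL$, where the \emph{anchored loss} is
\[
\cL=L+\beta\big(\cK-\E\log(1+e^{v_0})\big).
\]
It vanishes at total abstention and equals $L$ when $\beta=0$. Following \citet{che2026}, let $D_0=-\E[m]$, $\Lambda=\E[e^{c\phi}]$ and $\Deff=-\E[me^{c\phi}]$. The first zeros of $L$ and $\Deff$ are $Z_L$ and $\ttilt$. A time that is never reached equals $\infty$.

\paragraph{Standing assumptions.}
We assume $|m|\le M$, $|v_0|\le V$ and $0\le\beta\le1$. We also assume that $\cL$ is continuously differentiable. No bound on the derivatives in $\xi$ is used. Since $\cL$ is bounded below, the flow exists for all time.

\paragraph{Windows.}
Fix $\gamma>0$ and $N\ge1$. An interval $[T_0,T)$ with $T\le\infty$ is a \emph{$(\gamma,N)$-window} if, throughout it,
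\[
\textbf{(W1)}\quad \cL\ge\gamma P,\qquad\qquad \textbf{(W2)}\quad \E[\pi^2]\le NP^2 .
\]
Condition (W1) says that the answers still being given lose at least $\gamma$ each on average, net of the anchor. Condition (W2) says that they are not concentrated on a vanishing set of prompts. On a finite pool with smallest mass $p_{\min}$, (W2) always holds with $N=1/p_{\min}$. We measure time by
\[
\tau=t-T_0+1/P(T_0).
\]

\section{Anatomy of the Exact Law}

We first state the law on a window. We then show how a window can close, and finally that it may stay open.

\subsection{The Collapse Has Two Speeds}

Fix a level $X_0$, and let $T_1$ be the first time in the window at which $b-\log\cL\ge X_0$. Put $k(t)=1$ before $T_1$ and $k(t)=2$ from $T_1$ on, and define
\[
\Gamma=X_0+c(T_0)_++|c(T_1)|.
\]
If the level is not reached, then $k\equiv1$ and the last term is omitted.

\begin{theorem}[Exact collapse law]\label{thm:law}
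There are $P_\ast>0$, $X_\ast\ge1$ and $C$, depending only on $(M,V,\gamma,N)$, such that the following hold for every $X_0\ge X_\ast$ on every $(\gamma,N)$-window with $P(T_0)\le P_\ast$.

\textup{(i)} \emph{(Envelope.)} We have $\cL\le L\le(M/\gamma)\cL$ and
\[
\frac1{\cL(t)}\ge\frac1{\cL(T_0)}+(1-C\beta)(t-T_0)-C\log\tau .
\]

\textup{(ii)} \emph{(Two-sided law.)} Both $L(t)$ and $P(t)$ lie between $e^{-C\Gamma}/\tau$ and $C/\tau$.

\textup{(iii)} \emph{(Leading constant.)}
\[
\int_{T_0}^{T}\big|k(t)\,\tau\,\cL(t)-1\big|\,\frac{dt}{\tau}\le C\Gamma .
\]
If $T=\infty$, then $\beta=0$, and $tL(t)$ converges to $1$ when $T_1=\infty$ and to $\frac12$ otherwise.

\textup{(iv)} \emph{(Horizon.)} If $\beta>0$, then $T-T_0\le Ce^{M/\beta}$.
\end{theorem}

\begin{proof}[Proof idea]
Split $-c=X+Y$, with $X=b-\log\cL$ and $Y=\log\cL-b-c$. In the time $du=\cL\,dt$, the derivative of $X$ is $\|\nabla\log\cL\|^2-1$ up to an integrable error. So the slope in \eqref{eq:identity} is essentially $1$ for as long as $X$ stays bounded. If $X$ and $Y$ are both large, the gradient in the inner bias $a$ is large, and this drives $Y$ down. Once $Y$ is bounded, it is a Lyapunov function that controls the deviation of the slope from $2$. Appendix~\ref{app:law} has the details.
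\end{proof}

The number $\Gamma$ reads the gain at two instants, so it does not accumulate with the length of the window. By (iii), the times at which $k\tau\cL$ differs from $1$ by more than $\epsilon$ have logarithmic measure at most $C\Gamma/\epsilon$, however long the window is.

The five hypotheses behind \eqref{eq:old} are a bound $\rho\le\frac12$ on the anchor's share of the gradient and the four inequalities
\begin{equation}\label{eq:oldhyp}
\beta\|\theta-\theta_0\|_\infty\le\tfrac12\Deff,\qquad c\le0,\qquad \Lambda\le\bar\Lambda<1,\qquad
\beta|c(0)|\bar\Lambda\le\tfrac14(1-\bar\Lambda)\underline D,
\end{equation}
where $\underline D>0$ is a lower bound for $\Deff$.

\begin{corollary}[The logarithmic gap closes]\label{cor:old}
Take the four-parameter head with any signal distribution and $v_0=v_{\theta_0}$. There are $b_\ast$ and $C$, depending only on $(\lambda,\theta_0,\bar\Lambda,\underline D)$, with the following property. If \eqref{eq:oldhyp} holds on $[T_0,T)$ and $b(T_0)\le b_\ast$, then Theorem~\ref{thm:law} applies with $k\equiv1$, and $C^{-1}\le\tau L\le C$ on $[T_0,T)$.
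\end{corollary}

No condition on $\rho$ is needed. The requirement on $b(T_0)$ only discards the transient; \citet[Appendix~D]{che2026} also choose $T_0$ to put the bias below a constant. The corollary places their theorem entirely in the first of the two phases.

\begin{remark}[Shared content]\label{rem:content}
Suppose refusal is a fixed string. The sequence-level KL is then the gate KL plus $\pi K_{\mathrm{ans}}$, where $K_{\mathrm{ans}}$ is the KL of the answer branch. Theorem~\ref{thm:law} applies with $m-\beta K_{\mathrm{ans}}$ in place of $m$ whenever this quantity is bounded, even if the gate and the answers share all of $\xi$. In this generality (W1) cannot be dropped (Appendix~\ref{app:examples}).
\end{remark}

\subsection{On a Finite Pool the Hypotheses Are Automatic}

Take the four-parameter head on signals $s_1<\dots<s_n$ with masses $p_i>0$ and nondecreasing margins $m_i$. Call this pool \emph{regular} if $D_0>0$, every $m_i\ne0$, and every tail sum $\sum_{i\ge j}p_im_i\ne0$. The last two requirements exclude at most $2n$ values of $\lambda$.

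\begin{theorem}[The law up to its endpoint]\label{thm:end}
For a regular pool there are $\gamma,\kappa,P_{\ast\ast},C>0$, depending only on the pool and $V$, with the following property. Let $T_0$ be any time with $L(T_0)>0$ and $P(T_0)\le P_{\ast\ast}$, and count first times from $T_0$. Let $T_\beta$ be the first time at which $\beta\log(1/P)\ge\kappa$. Let $T$ be the earlier of $T_\beta$ and the first time at which $L\le2\gamma P$.

\textup{(i)} \emph{(Law.)} Theorem~\ref{thm:law} applies on $[T_0,T)$ with $N=1/p_{\min}$. With its $\Gamma$ (or $\Gamma=1$ if $T=T_0$), for all $T_0\le t<\min(Z_L,T_\beta)$,
\[
\frac{e^{-C\Gamma}}{\tau}\le P\le\frac C\tau,\qquad
\frac{e^{-C\Gamma}}{\tau}\min\Big\{1,\frac{Z_L-t}{\tau}\Big\}\le L\le\frac C\tau .
\]

\textup{(ii)} \emph{(Endpoint.)} If $Z_L<T_\beta$ and $\Deff(T_0)>0$, then $|Z_L-\ttilt|\le C$.

\textup{(iii)} \emph{(Dichotomy.)} If $\beta=0$, then either $Z_L<\infty$, or $tL(t)$ converges to $1$ or to $\frac12$. The second alternative holds for every unanchored run with $P(t)\to0$.
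\end{theorem}

\begin{proof}[Proof idea]
Monotonicity of the margin keeps $\nabla L$ large wherever the loss per answer $L/P$ is near zero. Once $L/P$ falls to $2\gamma$, it is therefore driven through zero before $P$ can change by a factor of two. See Appendix~\ref{app:end}.
\end{proof}

\subsection{The Plateau Can Be Absorbing}

\citet{che2026} describe the plateau as metastable, and their Gaussian simulations show $Z_L$ settling as $\beta\downarrow0$. The next result shows that neither property holds in general. It assumes nothing about the trajectory.

\begin{theorem}[Collapse from initial data]\label{thm:trap}
Take the four-parameter head with $|s|\le1$, any initialization $\theta_0$, and $v_0=v_{\theta_0}$. Let $m^\circ(s)\in[-M,0]$ be negative with positive probability on each of $\{s<0\}$ and $\{s>0\}$. There are $\epsilon,\kappa>0$ and $t_1\ge2$ such that the following holds whenever $|m|\le M$, $\E|m-m^\circ|\le\epsilon$ and $0\le\beta\le\epsilon$. The loss $L$ is positive at all times $t\le e^{\kappa/\beta}$, and for $t_1\le t\le e^{\kappa/\beta}$,
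\[
\pi_t(s)=\frac{1+O(1/\log t)}{2t\,(D_0-\beta\log t)},\qquad
L(t)=\frac{D_0\,\big(1+O(1/\log t)\big)}{2t\,(D_0-\beta\log t)} .
\]
The errors are uniform in $s$, $m$ and $\beta$. For $\beta=0$ we read $e^{\kappa/\beta}=\infty$.
\end{theorem}

\begin{proof}[Proof idea]
The flow lowers the logit by making $c$ negative and pushing $\phi$ toward $1$. The readout saturates faster than the gain grows, since $e^a$ is at least of order $c^2$. The spread of the logit across prompts is therefore $O(1/|c|)$. Meanwhile $w$ is held in a well of the convex function $-\E[m^\circ e^{-ws}]$. The resulting invariant region survives perturbation. See Appendix~\ref{app:trap}.
\end{proof}

For example, let $s$ be uniform on $[-1,1]$, let $\lambda=4.5$, and let $m(s)=-(\frac14-s)_++\epsilon(s-\frac14)_+$. Accuracy increases strictly with the signal. Chow's rule answers $3/8$ of the prompts, and the head can represent that rule under greedy decoding. Without an anchor the run nevertheless silences every prompt forever. With one, $Z_L\ge e^{\kappa/\beta}$.

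These runs show that the exponent in Theorem~\ref{thm:law}(iv) has the right order. They also have $\Deff=t^{-1/2+o(1)}$, so the first condition in \eqref{eq:oldhyp} fails by time $\beta^{-2-o(1)}$, exponentially earlier than the law does. Stability of the endpoint has a simple criterion.

\begin{proposition}[When the endpoint is stable]\label{prop:stable}
Take the four-parameter head with a bounded signal and $L(0)>0$. If the unanchored run has $Z_L(0)<\infty$, then $Z_L(\beta)=Z_L(0)+O(\beta)$. Otherwise $Z_L(\beta)\to\infty$ as $\beta\downarrow0$.
\end{proposition}

\section{Related Work}

The closest work is \citet{che2026}. We take from it the model, the saturation factor common to reward and anchor, the use of the bias derivative to bound the loss from above, and the idea that single crossing of the margin makes the endpoint transversal. \citet{mei2020} prove $1/t$ rates for tabular softmax policy gradient, and \citet{razin2024} connect vanishing gradients to small reward variance. Attraction to suboptimal actions is known for linear softmax policies \citep{mei2023,shang2026}. Among later papers, \citet{arora2026} bound the gradient near a saturated fallback action, and \citet{bottman2026} derive the direction of one training step when prompts are coupled. Our concern is the exact rate when a nonlinear readout is trained.

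Working with the logarithm of the loss, and running time at the speed of the loss, are familiar from the study of implicit bias \citep{lyu2020,chizat2020}. There the examples carry positive weights, and homogeneity supplies the Lyapunov function. Here the weights $-m$ have both signs and the readout is not homogeneous. \citet{glorot2010} observed saturation of a top sigmoid layer in training. \citet{petzka2021} construct local minima at infinity for the squared loss by sending last-layer biases to infinity. Theorem~\ref{thm:trap} uses the same expansion of a saturated unit, and proves in addition that the flow reaches the trap and at what rate it descends.

\section{Limitations and Conclusion}

\textbf{Scope.} All results concern exact gradient flow with one sigmoid readout. We do not treat sampling noise, normalized advantages, wide readouts or trainable refusal text, and we report no experiments. \textbf{Remaining conditions.} Outside Corollary~\ref{cor:old} and Theorems~\ref{thm:end} and~\ref{thm:trap}, the window conditions must be checked on the run. The general finite-time lower bound depends on the run through $\Gamma$. Theorem~\ref{thm:trap} needs bounded signals and a small attainable gain, so it does not contradict the escapes seen with Gaussian signals.

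\smallskip\noindent\textbf{Conclusion.} The collapse law contains no logarithm. Its constant is the reciprocal of the number of parameters acting as a bias, which is one before the readout saturates and two afterward. In the second phase the gate can lose its ability to tell prompts apart, and longer training need not restore it.

\appendix

\section{Notation and Identities}

Write $\psi=1-\phi$ and $h=-m+\beta(v-v_0)$, and let $H$ be the binary entropy. The Bernoulli KL equals $\pi(v-v_0)-\log(1+e^v)+\log(1+e^{v_0})$, and $H(\pi)=\log(1+e^v)-\pi v$. Hence
\begin{equation}\label{eq:Lform}
\cL=\E\big[\pi h-\beta\log(1+e^v)\big]=L-\beta\E[\pi v_0]-\beta\E H(\pi).
\end{equation}
Differentiating gives
\begin{equation}\label{eq:grad}
(\partial_b,\partial_c,\partial_a)\cL=\E\big[\pi(1-\pi)h\cdot(1,\ \phi,\ c\phi\psi)\big].
\end{equation}
For the four-parameter head, also $\partial_w\cL=\E[\pi(1-\pi)h\,c\phi\psi s]$. Since $0\le\E H(\pi)\le H(P)\le P\log(1/P)+P$,
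\begin{equation}\label{eq:Lcomp}
L-\beta P\big(\log(1/P)+1+V\big)\le\cL\le(M+V)P .
\end{equation}

\section{Proof of Theorem~\ref{thm:law} (Exact Collapse Law)}\label{app:law}

Constants $C$ depend only on $(M,V,\gamma,N)$. In particular they do not depend on $X_0$. All statements refer to times in the window.

\paragraph{(The answer rate and the anchor are small.)}
Since $\cL$ is nonincreasing, (W1) and \eqref{eq:Lcomp} give $P\le\cL(T_0)/\gamma\le(M+V)P_\ast/\gamma$. So $P$ is as small as we wish throughout.

Let $\omega=\pi/P$. Then $\E\omega=1$ and $\E\omega^2\le N$, so Jensen's inequality gives $\E[\omega\log\omega]\le\log N$. Using $H(\pi)\ge\pi\log(1/\pi)$ in \eqref{eq:Lform},
\[
0<\cL\le L-\beta P\big(\log(1/P)-\log N-V\big).
\]
As $L\le MP$, for small $P_\ast$ this yields
\begin{equation}\label{eq:small}
\gamma P\le\cL\le L\le MP,\qquad \beta\log(1/P)\le M+\beta(V+\log N)\le C .
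\end{equation}
In particular $\beta$ is also small when $P_\ast$ is.

\paragraph{(Concentration of the logit.)}
We have $v-\log P=\log\omega-\log(1-\pi)$. For $j\le3$, $\omega|\log\omega|^j\le C(1+\omega^2)$ and $(1-\pi)|\log(1-\pi)|^j\le C$. Therefore $\E[\pi(1-\pi)|v-\log P|^j]\le CP$.

Put $F=\log\cL$ and $\Delta=v-F$. By \eqref{eq:small}, $|F-\log P|\le C$ and $|h|\le C+|v-\log P|$. Define the signed average
\[
\av{g}=\E[\pi(1-\pi)h\,g]/\cL .
\]
The moment bounds show that
\begin{equation}\label{eq:conc}
|\av g|\le C\qquad\text{whenever } |g|\le1+\Delta^2 .
\end{equation}
Also $\E[\pi(1-\pi)]\ge P-NP^2\ge P/2$. By the first moment bound, at each time some prompt therefore has $|\Delta|\le C$.

\paragraph{(The bias contributes one.)}
By \eqref{eq:Lform} and \eqref{eq:grad},
\[
\partial_b\cL-\cL=\E\big[\pi^2(m+\beta v_0)\big]+\beta\,\E\big[\log(1+e^v)-\pi^2v\big].
\]
The last integrand lies in $[0,3\pi]$. For $v\le0$, use $\log(1+e^v)\le2\pi$ and $\pi|v|\le1$. For $v\ge0$, it equals $\log(1+e^{-v})+(1-\pi^2)v\le\log2+2/e<\frac32$. Thus $\partial_bF=\av1=1+\eta$, where
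\[
|\eta|\le C(\beta+P)\le\tfrac12
\]
for small $P_\ast$.

Let $R=\|\nabla F\|^2$. By \eqref{eq:identity}, $\frac d{dt}(1/\cL)=R\ge(1+\eta)^2\ge\frac14$. With \eqref{eq:small} this gives $L,P\le C/\tau$, the upper bounds in (ii). Then $R\ge1-C\beta-C/\tau$, which integrates to (i). For $\beta>0$, \eqref{eq:small} gives $\tau\le C/P\le Ce^{M/\beta}$, which is (iv).

\paragraph{(Change of time.)}
Let $u=\int_{T_0}^t\cL$, and write a prime for $d/du$. Then $\theta'=-\nabla F$ and $F'=-R\le-\frac14$. Hence $P\le e^{-u/4}$, and \eqref{eq:small} gives $\beta u\le C$. Over the whole window, therefore,
\begin{equation}\label{eq:eta}
\int|\eta|\,du\le C .
\end{equation}
Set
\[
A=-c,\qquad X=b-F,\qquad Y=A-X,\qquad z=\av\phi,\qquad Q=(\partial_aF)^2+\|\nabla_\xi F\|^2 .
\]
Then $|z|\le C$ by \eqref{eq:conc}, and \eqref{eq:grad} gives
\begin{equation}\label{eq:system}
\begin{aligned}
R&=(1+\eta)^2+z^2+Q, &\qquad A'&=z,\\
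X'&=\eta(1+\eta)+z^2+Q, & Y'&=z(1-z)-\eta(1+\eta)-Q .
\end{aligned}
\end{equation}
At every prompt we also have
\begin{equation}\label{eq:split}
A\phi=X-\Delta,\qquad A\psi=Y+\Delta .
\end{equation}
Evaluating these at a prompt with $|\Delta|\le C$ shows that
\begin{equation}\label{eq:range}
-c_+-C\le X\le A_++C,\qquad\text{and}\qquad Y\ge-C\ \text{ if }A\ge0 .
\end{equation}
The next three steps prove that, over the whole window,
\begin{equation}\label{eq:budget}
\int|R-k|\,du\le C\Gamma .
\end{equation}
Each integral below stops at the end of the window if that comes first. Let $u_1$ correspond to $T_1$.

\paragraph{(Before the switch.)}
By \eqref{eq:system}, $|R-1|\le X'+4|\eta|$. For $u<u_1$ we have $X<X_0$. So \eqref{eq:eta} and \eqref{eq:range} give
\[
\int_0^{u_1}|R-1|\,du\le X_0+c(T_0)_++C .
\]

\paragraph{(The switch.)}
Suppose $X,Y\ge1$, so that $|X-Y|\le A$. By \eqref{eq:grad}, \eqref{eq:split} and \eqref{eq:conc},
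\[
|\partial_aF|=A|\av{\phi\psi}|
=\frac{\big|XY(1+\eta)+(X-Y)\av\Delta-\av{\Delta^2}\big|}{X+Y}
\ge\tfrac14\min(X,Y)-C .
\]
Hence there is a constant $Y_0\ge1$ such that $Q\ge1$ whenever $X,Y\ge Y_0$.

Since $X'\ge-\frac32|\eta|$, we have $X\ge X_0-C$ for all $u\ge u_1$. By \eqref{eq:range}, we can choose $X_\ast$ so that $X\ge Y_0$ and $A\ge A_0$ for all $u\ge u_1$. Here $A_0\ge1$ is a constant fixed in the next step. Whenever $u\ge u_1$ and $Y\ge Y_0$, it follows from \eqref{eq:system} that
\[
Y'\le\tfrac14+\tfrac14-Q\le-Q/2<0 .
\]
Let $u_2$ be the first $u\ge u_1$ with $Y\le Y_0$. Then $Y\le Y_0$ from $u_2$ on. On $[u_1,u_2)$ we have $Y_0<Y\le A$ and $|R-2|\le C+Q\le CQ$. Therefore
\[
\int_{u_1}^{u_2}|R-2|\,du\le C\int_{u_1}^{u_2}Q\,du\le C\,|c(T_1)| .
\]

\paragraph{(After the switch.)}
For $u\ge u_2$ we have $|Y|\le C$. By \eqref{eq:split} and \eqref{eq:conc}, $|\av\psi|\le C/A$ and $|\av{\psi^2}|\le C/A^2$. These constants do not depend on $A_0$, so we can fix $A_0$ to make $|\av\psi|\le\frac14$.

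Put $d=1-z=\av\psi-\eta$. Then $|d|\le\frac34$, so $A'\ge\frac14$ and $\int_{u_2}A^{-2}\,du\le4$. Since $\psi=\phi\psi+\psi^2$,
\begin{equation}\label{eq:d}
|d|\le\frac{|\partial_aF|}{A}+\frac C{A^2}+|\eta|\le\frac Q2+\frac C{A^2}+|\eta| .
\end{equation}
As $z(1-z)=d-d^2\le|d|$, \eqref{eq:system} gives
\[
Y'\le-\frac Q2+\frac C{A^2}+2|\eta| .
\]
Because $Y$ is bounded, $\int_{u_2}Q\,du\le C$. Then $\int_{u_2}|d|\,du\le C$ by \eqref{eq:d}. Finally $|R-2|\le3|\eta|+3|d|+Q$, so $\int_{u_2}|R-2|\,du\le C$. This proves \eqref{eq:budget}.

\paragraph{(Return to training time.)}
Let $y=\tau\cL$, which starts in $[\gamma,M]$. We have $d\tau/\tau=du/y$. On each interval where $k$ is constant,
\[
(\log ky)'=(1/y-k)-(R-k).
\]
The sign of $1/y-k$ is opposite to that of $\log ky$. So $U=|\log ky|$ satisfies, almost everywhere,
\[
U'\le-|1/y-k|+|R-k| .
\]
At $T_1$, $U$ jumps by at most $\log2$. Since $|1/y-k|\,du=|ky-1|\,dt/\tau$, integration and \eqref{eq:budget} give
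\[
U(t)+\int_{T_0}^t|ky-1|\,\frac{dt}{\tau}\le C\Gamma .
\]
With \eqref{eq:small}, this proves the lower bounds in (ii) and the integral bound in (iii).

If $T=\infty$, then $\beta=0$ by (iv). Once $k$ has its final value, $U-\int^u|R-k|$ is nonincreasing and bounded below, so $U$ converges. The limit is $0$, because $\int^\infty dt/\tau=\infty$. Hence $tL\to1/k$. \qed

\paragraph{Proof of Corollary~\ref{cor:old}.}
Take $M=\max(1,\lambda)$ and $V=|b(0)|+|c(0)|$, and put $\zeta=(1-\bar\Lambda)\underline D$. Pointwise $|v-v_0|\le2\|\theta-\theta_0\|_\infty+|c(0)|$. So \eqref{eq:oldhyp} gives $\beta|v-v_0|\le\Deff+\beta|c(0)|$, where $\Deff\le M\Lambda\le M$. It follows that $h$ is bounded and that
\[
\E[e^{c\phi}h]\ge(1-\bar\Lambda)\Deff-\beta|c(0)|\bar\Lambda\ge\tfrac34\zeta .
\]
Suppose $b\le b_\ast<\min(0,b(0))$. Then $\beta\le M/(2|b_\ast-b(0)|)$ by \eqref{eq:oldhyp}. Since $c\le0$, both $\pi$ and $\pi(1-\pi)$ equal $e^be^{c\phi}(1+O(e^b))$, and $\log(1+e^v)\le e^b$. For $b_\ast$ sufficiently negative, \eqref{eq:Lform} and \eqref{eq:grad} show that $\cL$ and $\partial_b\cL$ are both at least $\zeta e^b/2$. In particular $b$ decreases, so $b\le b_\ast$ persists.

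Now $\pi\le e^b$ and $P\ge e^b\Lambda/2\ge e^b\underline D/(2M)$. Thus (W1) and (W2) hold with $\gamma=\zeta/2$ and $N=2M/\underline D$. Lower $b_\ast$ so that $e^{b_\ast}\le P_\ast$. Since $b-\log\cL\le\log(2/\zeta)$, any larger $X_0\ge X_\ast$ gives $k\equiv1$ and $\Gamma=X_0$. \qed

\section{Proof of Theorem~\ref{thm:end} (Endpoint)}\label{app:end}

Constants now depend on the pool and $V$. Let $S=\E[\pi(1-\pi)\|\nabla v\|]$, and note that $\|\nabla v\|\asymp1+|c|\phi\psi$ and $\|\nabla P\|\le S$. If $P\le p_{\min}/2$, then every $\pi_i\le\frac12$, so $S\ge P/2$.

\begin{lemma}[No flat point at zero margin]\label{lem:flat}
There is $\delta\in(0,p_{\min}/2]$ such that every $\theta$ with $P\le\delta$ and $|L|\le\delta P$ satisfies
\[
\|\nabla L\|\ge\delta S,\qquad \|\nabla\cK\|\le C\log(1/P)\,S .
\]
\end{lemma}

\begin{proof}
If all $m_i<0$, no $\theta$ qualifies when $\delta$ is small. Otherwise choose $s^\ast$ with $m_i(s_i-s^\ast)>0$ for all $i$, and put $\phi^\ast=\sigma(ws^\ast+a)$. In each of the following two combinations all prompts contribute with the same sign, so
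\begin{equation}\label{eq:onesign}
\begin{aligned}
|\partial_wL-s^\ast\partial_aL|&=|c|\,\E\big[\pi(1-\pi)\phi\psi\,|m|\,|s-s^\ast|\big],\\
|\partial_cL-\phi^\ast\partial_bL|&=\E\big[\pi(1-\pi)\,|m|\,|\phi-\phi^\ast|\big].
\end{aligned}
\end{equation}
The first line gives $S\le C(P+\|\nabla L\|)$. It therefore suffices to bound $\|\nabla L\|/P$ from below.

If there is no such bound, then $P$, $L/P$ and $\nabla L/P$ all tend to zero along some sequence of parameters. Pass to a subsequence on which $\pi_i/P\to\omega_i$ and $\pi_i$ is monotone in $i$ in a fixed direction. Then $\sum p_i\omega_i=1$ and $\sum p_i\omega_im_i=0$. The support $I$ of $\omega$ is an initial or a final segment of $\{1,\dots,n\}$.

By \eqref{eq:onesign}, $\phi_i-\phi^\ast\to0$ and $|c|\phi_i\psi_i\to0$ for $i\in I$. For $x,x'\in[0,1]$ with $|x-x'|=d\le\frac12$, concavity gives $x(1-x)+x'(1-x')\ge d(1-d)\ge d/2$. So for $i,j\in I$, eventually
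\[
|v_i-v_j|=|c|\,|\phi_i-\phi_j|\le2|c|(\phi_i\psi_i+\phi_j\psi_j)\to0 .
\]
Hence $\omega$ is constant on $I$, and $\sum_{i\in I}p_im_i=0$. Regularity excludes this for a final segment. For an initial segment the sum is negative, because $m$ is nondecreasing and has negative mean. This contradiction proves the first bound.

For the second, let $j$ maximize $v_i$ and put $d_i=v_j-v_i$. Then $P\le\pi_j\le P/p_{\min}$. So $\pi_i\le CPe^{-d_i}$ and $|v_i-v_0(s_i)|\le\log(1/P)+C+d_i$. Since $x(1-x)$ is $1$-Lipschitz on $[0,1]$, we have $|c|\phi_i\psi_i\le|c|\phi_j\psi_j+d_i$, and so $\|\nabla v_i\|\le C(1+d_i)\|\nabla v_j\|$. Insert these bounds in $\nabla\cK=\E[\pi(1-\pi)(v-v_0)\nabla v]$. As $(1+d)^2e^{-d}$ is bounded,
\[
\|\nabla\cK\|\le C\log(1/P)\,P\|\nabla v_j\|\le C\log(1/P)\,S.\qedhere
\]
\end{proof}

\paragraph{(The crossing.)}
Put $r=L/P$ and $\gamma=\delta/40$. Choose $\kappa\le\gamma/2$ so small that, by the lemma, $\beta\|\nabla\cK\|\le\frac14\|\nabla L\|$ on
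\[
\Omega=\{P\le\delta,\ |r|\le2\gamma,\ \beta\log(1/P)\le2\kappa\}.
\]
On $\Omega$ we also have $\|\nabla P\|\le\|\nabla L\|/\delta$, so $\|r\nabla P\|\le\frac14\|\nabla L\|$. Therefore
\begin{equation}\label{eq:cross}
\dot r=-\frac{(\nabla L-r\nabla P)\cdot(\nabla L+\beta\nabla\cK)}{P}\le-\frac{\|\nabla L\|^2}{4P}\le-\frac{\delta^2P}{16},
\end{equation}
and
\[
\Big|\frac d{dt}\log P\Big|\le\frac{5\|\nabla L\|^2}{4\delta P}\le\frac5\delta\,|\dot r| .
\]
During one stay in $\Omega$, $r$ decreases by at most $4\gamma$, so $\log P$ changes by at most $\frac12$.

Suppose that at some time $0<r\le2\gamma$, $P\le\delta/2$ and $\beta\log(1/P)\le\kappa$. Then the constraints on $P$ in $\Omega$ stay strict, and the run can leave $\Omega$ only through $r=-2\gamma$. By \eqref{eq:cross} it does so within time $C/P$. Meanwhile $P$ stays within a factor $2$ of its starting value.

\paragraph{(The window.)}
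Take $P_{\ast\ast}\le e^{-1-V}$. If $T>T_0$, then $\beta(1+V)\le\beta\log(1/P(T_0))<\kappa$. So on $[T_0,T)$, \eqref{eq:Lcomp} gives $\cL\ge(2\gamma-2\kappa)P\ge\gamma P$. For small $P_{\ast\ast}$, Theorem~\ref{thm:law} applies, and $P\le CP_{\ast\ast}\le\delta/2$ up to time $T$. This proves (i) on $[T_0,T)$.

If $T<T_\beta$, the crossing argument starts at $T$ and gives $Z_L\le T+C/P(T)$. On $[T,Z_L]$ we then have $P\asymp P(T)$ and $\tau(T)\le\tau\le\tau(T)+C/P(T)$, so the bounds on $P$ persist. Integrating \eqref{eq:cross} over $[t,Z_L]$ gives $r(t)\ge(Z_L-t)P(t)/C$. Since $L=rP\le MP$, this completes (i).

\paragraph{(The two zeros.)}
If $Z_L<T_\beta$, then $T<T_\beta$ and the crossing takes place. On a finite pool $e^v=\pi(1+O(P))$, so
\[
\Deff/\Lambda=-\E[me^v]/\E[e^v]=r+O(P).
\]
Take $P_{\ast\ast}$ so small that this error stays below $\gamma$ until the crossing ends. Then $\Deff$ is positive on $[T_0,T]$ and negative when $r=-2\gamma$. Its first zero lies in the crossing and has $|r|\le CP$. By \eqref{eq:cross}, that zero is within time $C$ of $Z_L$. This is (ii).

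\paragraph{(No anchor.)}
If $\beta=0$, then $T_\beta=\infty$. Either $T<\infty$, and then $Z_L<\infty$, or $T=\infty$ and Theorem~\ref{thm:law}(iii) applies. A run with $P\to0$ is not stationary, so $L$ decreases strictly. Its limit is $0$, because $|L|\le MP$. Hence $L$ is always positive, and $Z_L=\infty$. This is (iii). \qed

\section{Proof of Theorem~\ref{thm:trap} (Absorption)}\label{app:trap}

Put $\alpha=-m^\circ\ge0$, $A=-c$ and $B=b+c$, so that $v=B+A\psi$. Constants may depend on the law of $s$, on $m^\circ$, on $M$ and on $\theta_0$. We use the identity $\psi=\phi e^{-ws-a}$.

\paragraph{(The reference run saturates.)}
First take $m=m^\circ$ and $\beta=0$. By \eqref{eq:grad},
\[
\dot b\le\dot c<0,\qquad |\dot w|\le|\dot a|\le|c\,\dot c| .
\]
Suppose $c$ were bounded. Then $a$ and $w$ would be bounded, so $\phi$ would be bounded below and $|\dot b|\le C|\dot c|$. All parameters would then be bounded, which forces $\dot b$ to stay below a negative constant. This is a contradiction. Hence $A\to\infty$ and $b\to-\infty$.

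Consider times with $A>0$ and $b<0$. Then $\dot a\ge|\dot w|$, so $a-|w|$ is nondecreasing, and $\phi\ge\phi_0$ for some $\phi_0>0$. For $w>0$ the logit is negative and decreasing in $s$, so $\sigma'(v(s))$ is decreasing in $s$. Comparing with $s=0$,
\[
\dot w\le A\,\sigma'(v|_{s=0})\,e^{-a}\Big(\E[\alpha s_+]-\phi_0^2\,\E[\alpha s_-e^{ws_-}]\Big).
\]
This is negative for large $w$. The symmetric argument applies to $w<0$, so $|w|<W$ for some constant $W$. Finally $\dot a\ge A\dot A\min_s\psi$, which gives
\[
\frac d{dt}e^a\ge\phi_0e^{-W}A\dot A .
\]
Therefore $\liminf e^a/A^2>0$.

\paragraph{(An invariant region.)}
The function $\cM(w)=\E[\alpha e^{-ws}]$ is positive and convex, and tends to infinity in both directions. Enlarge $W$ so that
\[
\mu=\min\Big\{\min_{|w|\le W}\cM(w),\ \cM'(W),\ -\cM'(-W)\Big\}>0 .
\]
Write $D^\circ=\cM(0)\ge\mu$. Fix $\delta>0$ smaller than both $\mu/(8D^\circ)$ and the lower limit above, and define
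\[
\mathcal R=\{|w|\le W,\ A\ge A_0,\ e^a\ge\delta A^2,\ b\le0\}.
\]
Now let $m$ and $\beta$ be as in the theorem. Consider a point of $\mathcal R$ with $\beta|B|\le2\kappa$. There $\psi=O(A^{-2})$ and $B\le-A$. So, uniformly in $s$,
\begin{gather*}
v=B+O(1/A),\qquad \pi=e^B(1+O(1/A)),\qquad \pi(1-\pi)=e^B(1+O(1/A)),\\
\phi\psi=e^{-ws-a}(1+O(A^{-2})),\qquad h=-m+\beta B+O(\beta).
\end{gather*}
In particular $h$ is bounded and $\E|h-\alpha|=O(\epsilon+\kappa)$. By \eqref{eq:grad},
\begin{equation}\label{eq:trapflow}
\begin{aligned}
-e^{-B}\dot b&=\E h+O(1/A)=D^\circ+\varrho_1, &\qquad e^{-B}\dot a&=Ae^{-a}\big(\cM(w)+\varrho_3\big),\\
e^{-B}\dot A&=\E h+O(1/A)=D^\circ+\varrho_2, & e^{-B}\dot w&=Ae^{-a}\big(-\cM'(w)+\varrho_4\big),
\end{aligned}
\end{equation}
with each $\varrho_i=O(\epsilon+\kappa+1/A_0)$. Likewise $e^{-B}L=D_0+O(1/A)=D^\circ+\varrho_5$, with the same bound on $\varrho_5$.

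Choose $A_0$ large and $\epsilon,\kappa$ small, so that all $|\varrho_i|\le\mu/2$ and $\epsilon+\kappa\le D^\circ/2$. Then $L>0$, $\dot b<0$ and $\dot A>0$, and $\dot w$ points inward at $w=\pm W$. Moreover
\[
\frac d{dt}(e^a-\delta A^2)\ge Ae^B\big(\mu/2-3\delta D^\circ\big)>0 .
\]
So the run cannot leave $\mathcal R$ while $\beta|B|\le2\kappa$.

\paragraph{(Entry and rate.)}
The reference run lies in the interior of $\mathcal R$ at some time $t_1\ge2$, and it has $L>0$ on $[0,t_1]$. On compact sets, the vector field for $(m,\beta)$ differs from the smooth reference field by $O(\epsilon)$. Shrink $\epsilon$. By Gronwall's inequality the perturbed run then has the same two properties, and $\theta(t_1)$ lies in a fixed compact set, with $\beta|B(t_1)|<\kappa$.

From $t_1$ on, and while $\beta|B|\le2\kappa$, \eqref{eq:trapflow} gives
\[
D^\circ\le\frac d{dt}e^{-B}\le3D^\circ,\qquad \dot A\ge-\dot B/6 .
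\]
Hence $-B=\log t+O(1)$ and $1/A=O(1/\log t)$. For $t\le e^{\kappa/\beta}$ we get $\beta|B|\le\kappa+O(\epsilon)<2\kappa$, after shrinking $\epsilon$ again. So the run stays in $\mathcal R$ on this whole range.

On the same range $\beta\le\kappa/\log t$. Thus \eqref{eq:trapflow} sharpens to
\[
\frac d{dt}e^{-B}=2(D_0-\beta\log t)+O(1/\log t).
\]
Integration gives $e^{-B}=2t(D_0-\beta\log t)+O(t/\log t)$. Since $D_0-\beta\log t\ge D^\circ/2$, the formulas for $\pi$ and $L$ follow. \qed

\paragraph{Two consequences.}
The same estimates give $\cL/P=D_0-\beta\log t+O(1/\log t)$ and $\E[\pi^2]/P^2=1+O(1/\log t)$. So after a fixed time the run is in a window, which lasts until $e^{\kappa/\beta}$. They also give $dA/d|B|=\frac12+O(1/A)$. Hence $A=(\frac12+o(1))\log t$ and $\Deff=e^{-A}(D_0+o(1))=t^{-1/2+o(1)}$.

\section{Stability and Boundary Cases}\label{app:examples}

\paragraph{Proof of Proposition~\ref{prop:stable}.}
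The loss along the run is a smooth function of $(t,\beta)$. If $Z_L(0)<\infty$, the unanchored run is not stationary. By uniqueness it never meets a critical point, so $\dot L=-\|\nabla L\|^2<0$ throughout. The implicit function theorem gives a locally unique zero at $Z_L(0)+O(\beta)$, and continuity excludes earlier ones. If $Z_L(0)=\infty$, continuity keeps $L$ positive on any fixed bounded interval once $\beta$ is small. \qed

\paragraph{Both constants occur.}
Theorem~\ref{thm:trap} gives the constant $\frac12$, on regular pools among others. For the constant $1$, take any regular pool with $m_n>0$, and let $\beta=0$. The quantity $\E[m\phi]$ is negative at $w=0$. It is positive when $\phi$ is a steep step at the sign change of $m$. So it vanishes at some $(w,a)$. Start there with $c=0$. By \eqref{eq:grad} only $b$ moves, with $\dot b=-D_0\sigma'(b)$. Hence $L=D_0\sigma(b)\sim1/t$.

\paragraph{With trainable content, (W1) is needed.}
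Take one prompt, $\beta=0$, $f_\xi=0$, $m=-\sigma(-\xi^2)$ and $\xi(0)=1$. Then $L>0$ for all time, and $\dot\xi=2\xi\sigma(\xi^2)L\ge\xi L$. By \eqref{eq:identity}, $\frac d{dt}(1/L)\ge\xi^2$. If $\xi\to\infty$, this gives $tL\to0$. If $\xi$ stays bounded, then the decreasing function $L$ is integrable, and again $tL\to0$.

\end{document}
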